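# Notes on the optimal number of fake reports for shuffled clear reports

Claude

*Autonomous unpublished manuscript*

## 1 Clear Reports

Each of $n$ users holds an element of $[d]$, $d\ge2$, and sends its one-hot vector $\boldsymbol x_i$ unchanged to an anonymizer. The anonymizer shuffles these together with fake reports. Let $Z\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$, be the histogram of the fake reports, drawn independently of the data. Write $|Z|$ for their number. The server's view is equivalent to

$$M(\boldsymbol x)=\sum_{i=1}^n\boldsymbol x_i+Z .$$

Two datasets are neighbors if they differ by replacing one record. Call a random vector $Z$ *$(\epsilon,\delta)$-stable under $v$* if, for every set $S$,

$$\Pr[Z+v\in S]\le e^\epsilon\Pr[Z\in S]+\delta. \tag{1.1}$$

Then $M$ is $(\epsilon,\delta)$-DP exactly when $Z$ is stable under every difference $e_j-e_i$ of one-hot vectors. Let $m^*(d,\epsilon,\delta)$ be the infimum of $\mathbb E|Z|$ over all such $Z$, with arbitrary dependence between bins. Throughout, logarithms are natural, $0<\delta<\epsilon$, and

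$$\Lambda=\log(\epsilon/\delta).$$

Zhilyaev (2020), "Notes", takes $m$ independent uniform fake reports and gives the sufficient condition

$$\frac md\ge3\log\frac4\delta\left(\frac{e^\epsilon+1}{e^\epsilon-1}\right)^2. \tag{1.2}$$

Li et al. (2020), "Privacy Enhancement via Dummy Points in the Shuffle Model", also analyze uniform fake reports. Geometric and negative binomial counts replace $1/\epsilon^2$ by $1/\epsilon$; see Ghazi, Kumar, Manurangsi and Pagh (2020), "Private Counting from Anonymous Messages", and Case, Honaker and Movahedi (2021), "The Privacy-preserving Padding Problem".

The best earlier bound we know for general $d$ spends $\epsilon/2$ on each of the two affected bins. It uses $(2+o(1))\Lambda/\epsilon$ fake reports per bin as $\Lambda\to\infty$. This is what Murakami, Sei and Eriguchi (2025), "Augmented Shuffle Protocols for Accurate and Robust Frequency Estimation under Differential Privacy", obtain when no real report is discarded. In the other direction, the standard group privacy argument for a single count gives a lower bound of about $\Lambda/\epsilon$.

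We close this gap and determine the next term, which depends on $d$. For $\gamma\ge0$ and $s\ge1$ put

$$g(\gamma,s)=(d-2)\log\Big(1+\frac{\gamma}{ds}\Big),\qquad \Psi_d(\Lambda)=\min_{s\ge1}\,\{s+g(\Lambda,s)\}.$$

As a function of $\gamma$, $g$ is nondecreasing, concave and 1-Lipschitz, and $0\le g\le\gamma/s$.

**Theorem 1.1.** *(a) For every $\epsilon>0$ and every integer $m$ with*

$$\frac md\ge\frac{(1+\sqrt\Lambda)^2}{\epsilon}+1, \tag{1.3}$$

*there is a joint law of exactly $m$ fake reports that makes $M$ $(\epsilon,\delta)$-DP.*

*(b) If $\epsilon\le1$ and $\Lambda\ge4$, then for every $d\ge2$*

$$\Lambda+\Psi_d(\Lambda)-6\log\min\{d,\lceil\Lambda\rceil\}-8\ \le\ \frac{\epsilon\, m^*}{d}\ \le\ \Lambda+\Psi_d(\Lambda)+3 .$$

*The upper bound is met with a fixed number of fake reports.*

By Lemma 3.3, the two sides differ by $o(\Psi_d(\Lambda))$ as $\Lambda\to\infty$, uniformly in $d\ge3$. The same lemma gives

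$$\frac{\epsilon\, m^*}{d}=\begin{cases}\Lambda+(d-2)\log\Lambda+O_d(1)&\text{for fixed } d\ge 2,\\[2pt] \Lambda+2\sqrt\Lambda+O(\log\Lambda)&\text{for } d\ge\Lambda.\end{cases}$$

At $\epsilon=0.1$ and $\delta=10^{-9}$, condition (1.2) asks for 26,576 fake reports per bin, symmetric geometric counts for about 340, and (1.3) for 282. Section 2 treats users with several reports each.

Our fake reports are not independent of one another. They must be drawn by a party that hides them from the server, such as the anonymizer or one honest user. That party needs no access to the data. Flipping the bits of all reports, as in the second mechanism of the "Notes", is post-processing. Our upper bounds therefore hold for that mechanism too, while our lower bounds concern clear reports only.

### 1.1 a sufficient number of fake reports

Fix an integer level $c\ge0$ and penalize only the shortfall of each bin below it:

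$$P(z)\ \propto\ \exp\Big(-\epsilon\sum_{i=1}^d(c-z_i)_+\Big),\qquad z\in\mathbb N^d,\ |z|=m. \tag{1.4}$$

This has the form of the exponential mechanism of McSherry and Talwar (2007), "Mechanism Design via Differential Privacy". Moving a report changes two bins, but raises the total shortfall by at most one. So the budget need not be split.

Let $\gamma=\epsilon c$ and $s\ge1$. Lemma 3.1 shows that (1.4) makes $M$ $(\epsilon,\delta)$-DP whenever

$$m\ge dc+\lfloor ds/\epsilon\rfloor\qquad\text{and}\qquad\gamma-g(\gamma,s)\ge\Lambda. \tag{1.5}$$

For part (a), take $s=1+\sqrt\Lambda$ and $c=\lceil(\Lambda+\sqrt\Lambda)/\epsilon\rceil$. Then $\gamma-g(\gamma,s)\ge\gamma(1-1/s)\ge\Lambda$, and (1.3) implies the first condition of (1.5).

For the upper bound in part (b), let $s$ attain $\Psi_d(\Lambda)$. Put

$$g_0=g(\Lambda,s),\qquad\theta=\partial_\gamma g(\Lambda,s)=\frac{d-2}{ds+\Lambda}.$$

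The derivative of $s+g(\Lambda,s)$ in $s$ is $1-\theta\Lambda/s$, and it is nonnegative at the minimizer. So $\theta\le s/\Lambda$. Since also $\theta\le1/s$ and $g_0\le\Lambda/s$, we get $\theta\le\Lambda^{-1/2}\le1/2$ and $\theta g_0\le1$.

Take $c=\lceil(\Lambda+g_0+2)/\epsilon\rceil$. By concavity,

$$\gamma-g(\gamma,s)\ \ge\ \Lambda-g_0+(1-\theta)(\gamma-\Lambda)\ \ge\ \Lambda+2-\theta g_0-2\theta\ \ge\ \Lambda .$$

Thus (1.5) holds with $m=dc+\lfloor ds/\epsilon\rfloor$, and $\epsilon m/d\le\Lambda+g_0+3+s=\Lambda+\Psi_d(\Lambda)+3$.

If a random total is acceptable, independent bins already meet the right side of (1.3) in expectation. Let $b=\epsilon/(1+\sqrt\Lambda)$, $a=\epsilon-b$ and $c=\lceil\Lambda/a\rceil$. Draw each count from $p(z)\propto e^{-a(c-z)_+-b(z-c)_+}$ on $\mathbb N$. Moving a report out of a nonempty bin lowers the probability by a factor of at most $e^{a+b}=e^\epsilon$. Also $p(0)\le be^{-ac}\le\delta$, and the mean is at most $c+1/b$. For $\epsilon\le1\le\Lambda$ these counts have standard deviation of order $\sqrt\Lambda/\epsilon$, against order $1/\epsilon$ for symmetric geometric counts. What we minimize is the number of reports, not the estimation error.

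### 1.2 a necessary number of fake reports

Let $Z$ make $M$ private, with $\mathbb E|Z|<\infty$. Permuting the bins at random preserves both (1.1) and $|Z|$, so assume that $Z$ is exchangeable. For a law $P$ on $\mathbb Z^d$ define

$$\delta(P)=\sum_{y\in\mathbb Z^d}\big(P(y+e_1-e_2)-e^\epsilon P(y)\big)_+ . \tag{1.6}$$

Let $P_m$ be the law of $Z$ given $|Z|=m$. Shifts preserve the total, so (1.1) gives $\mathbb E\,\delta(P_{|Z|})\le\delta$.

Fix $m$ in the support of $|Z|$. For integers $0\le c\le m/d$ put $\gamma_c=\epsilon c$ and $s_c=1+\epsilon m/d-\gamma_c\ge1$. The first bin is a smallest bin with probability at least $1/d$. Summing Lemma 3.2 over its value gives

$$\frac1d\le d\,\delta(P_m)\sum_ce^{\gamma_c-g(\gamma_c,s_c)}. \tag{1.7}$$

The exponent is the one that appeared in (1.5). To bound it, define

$$\tau_m=\Lambda+\Psi_d(\Lambda)-1-\frac{\epsilon m}d,\qquad\Delta(s)=s+g(\Lambda,s)-\Psi_d(\Lambda)\ge0 .$$

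Suppose $\tau_m\ge0$, and let $t=\tau_m+\Delta(s_c)$, so that $\gamma_c=\Lambda+g(\Lambda,s_c)-t$. We claim that

$$\gamma_c-g(\gamma_c,s_c)\le\Lambda-t/2 .$$

If $\gamma_c\le\Lambda-t/2$, this follows from $g\ge0$. Otherwise monotonicity and the Lipschitz property give $g(\gamma_c,s_c)\ge g(\Lambda,s_c)-t/2$, and the claim follows again.

Next, $\Delta'(s)\ge1-(d-2)/s$, so $\Delta(s)\ge(s-2d)_+/2$. The points $s_c\ge1$ are spaced $\epsilon\le1$ apart. Hence

$$\sum_ce^{-\Delta(s_c)/2}\le\frac{2d}\epsilon+\frac1{1-e^{-\epsilon/4}}\le\frac{5d}\epsilon .$$

As $e^\Lambda/\epsilon=1/\delta$, inequality (1.7) gives $e^{\tau_m/2}\le5d^3\delta(P_m)/\delta$. So, whatever the sign of $\tau_m$,

$$\tau_m\le2\log\big(1+5d^3\delta(P_m)/\delta\big).$$

Average over $m=|Z|$. By Jensen's inequality, $\mathbb E\,\tau_{|Z|}\le2\log(1+5d^3)\le6\log d+4$. That is,

$$\frac{\epsilon\,\mathbb E|Z|}d\ge\Lambda+\Psi_d(\Lambda)-6\log d-5. \tag{1.8}$$

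If $d>d'=\lceil\Lambda\rceil$, apply (1.8) to the first $d'$ bins of $Z$. They are stable under shifts among themselves and have the same mean per bin. By Lemma 3.3, $\Psi_{d'}(\Lambda)\ge2\sqrt\Lambda-3\ge\Psi_d(\Lambda)-3$. This completes the proof of Theorem 1.1. □

### 1.3 fake reports that depend on the data

With enough users, even a curator who sees the data cannot do much better.

**Corollary 1.2.** *Let $\epsilon\le1/2$, $\Lambda\ge5$ and $n\ge3d\Lambda^2/\epsilon$. Let $\mathcal A$ be any $(\epsilon,\delta)$-DP algorithm whose output is a histogram that is never below the true one in any bin. On some dataset, the expected number of reports that $\mathcal A$ adds is at least*

$$\frac d\epsilon\Big(\Lambda+\Psi_d(\Lambda)-O(\log\min\{d,\Lambda\})\Big).$$

*Proof.* By permuting the users at random, we may assume that $\mathcal A$ depends only on the true histogram. Let $\epsilon'=\epsilon/\Lambda$. Condition (1.3) holds for $m=n$ at parameters $(\epsilon',\delta)$. Draw the *true* histogram $H$ from the corresponding law $P$ in (1.4), and put $Z=\mathcal A(H)-H$.

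Let $v=e_j-e_i$. By Lemma 3.1, $\Pr[H_j=0]\le\delta$, and $P(h)\le e^{\epsilon'}P(h-v)$ when $h_j\ge1$. Therefore

$$\begin{aligned}\Pr[Z+v\in S]&\le\delta+\sum_{h:\,h_j\ge1}P(h)\Big(e^\epsilon\Pr[\mathcal A(h-v)-(h-v)\in S]+\delta\Big)\\&\le e^{\epsilon+\epsilon'}\Pr[Z\in S]+2\delta .\end{aligned}$$

Apply Theorem 1.1(b) at $(\epsilon+\epsilon',2\delta)$. This lowers $\Lambda$ by at most 1, and hence $\Lambda+\Psi_d(\Lambda)$ by at most 2. Dividing by $1+1/\Lambda$ loses at most 2 more. □

## 2 Fake records and several reports per user

Now let each user hold $k$ distinct elements, where $d\ge2k$, and send each as a separate clear report. Neighboring datasets differ in one user's whole set. So $M$ is $(\epsilon,\delta)$-DP exactly when $Z$ is stable under every $v=\mathbf 1_{A'}-\mathbf 1_A$ with $A,A'$ disjoint and $|A|=|A'|\le k$. Let $m_k^*$ be the infimum of $\mathbb E|Z|$ over all such $Z$.

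Splitting the budget among geometric counts costs order $k\Lambda/\epsilon$ per bin. For large $k$ the rate $\sqrt{k\log(1/\delta)}/\epsilon$ is known from counting queries. The lower bound is due to Steinke and Ullman (2016), "Between Pure and Approximate Differential Privacy". Dagan and Kur (2020), "A bounded-noise mechanism for differential privacy", attain it with independent bounded noise when $\log(1/\delta)\le k/(\log^2k\,\log^4\log k)$. They also show that independent bounded unimodal noise cannot attain it for all $\delta\ge e^{-k}$. Ghazi, Kumar and Manurangsi (2021), "On Avoiding the Union Bound When Answering Multiple Differentially Private Queries", attain it in expected maximum error.

The square-root term below is this known rate. The new part is the logarithmic term, with its dependence on $d$ and its leading constant. Put

$$\Gamma=k\min\Big\{1,\frac{\log(d/k)}\Lambda\Big\},\qquad B=\Lambda+\sqrt{k\Lambda}.$$

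**Theorem 2.1.** *For each $0<\eta\le1/10$ there is a constant $C_\eta$ such that, for all $\epsilon\le1$, $\Lambda\ge4$, $k\ge1$ and $d\ge2k$,*

$$(1-9\eta)\Lambda\log(1+\Gamma)-C_\eta B\ \le\ \frac{\epsilon\,m_k^*}d\ \le\ (1+5\eta)\Lambda\log(1+\Gamma)+C_\eta B,$$

*and $\epsilon m_k^*/d\ge B/152$. Hence, in this range and with absolute constants,*

$$m_k^*=\Theta\Big(\frac d\epsilon\big(\sqrt{k\Lambda}+\Lambda\log(2+\Gamma)\big)\Big).$$

*If moreover $k=O(\Lambda)$ and $\Gamma\to\infty$, then $m_k^*=(1+o(1))\,\frac d\epsilon\,\Lambda\log\Gamma$.*

For example, let $k=\lceil\Lambda\rceil\to\infty$ and $d/k\to\infty$. The cost *per bin* then grows as $(\Lambda/\epsilon)\log\log(d/k)$ until $\log(d/k)$ reaches $\Lambda$.

### 2.1 a sufficient number of fake reports

We build a symmetric random vector $Y\in[-R,R]^d$ that is $(\epsilon,\delta)$-stable under all the shifts $v$, and set $Z_i=\lfloor Y_i+R\rfloor$. Rounding commutes with integer shifts, so $Z$ is stable. By symmetry, $\mathbb E|Z|\le dR$.

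Like Dagan and Kur, we start from a product density and control the sum of its logarithmic derivatives. Set

$$\lambda=\frac{(1+2\eta)\Lambda}{(1-\eta)\epsilon},\qquad\rho=\frac{4k}{\eta\Lambda},\qquad I=\int_0^\infty(1+u)^4e^{-\eta u}du,\qquad\sigma=\lambda\sqrt{\rho I},$$

$$\phi(u)=\frac{\sigma u}{1+u}+\frac\lambda{1-\eta}\log(1+\rho u),\qquad f(y)=\phi^{-1}(|y|).$$

Under the law $Q$, let the coordinates $Y_i$ be independent with density proportional to $e^{-f}$. Then $U_i=f(Y_i)$ has density proportional to $e^{-u}\phi'(u)$. Since $\phi'$ decreases, $U_i$ is stochastically dominated by a standard exponential variable. In particular,

$$Q\big[|Y_i|>\phi(u)\big]\le e^{-u}. \tag{2.1}$$

The variable $f'(Y_i)$ is symmetric, with absolute value $1/\phi'(U_i)$. The two terms of $\phi'$ give

$$\frac\lambda{\phi'(u)}\le\min\Big\{\frac{\lambda(1+u)^2}\sigma,\ (1-\eta)u+\frac1\rho\Big\}.$$

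Using $\cosh x\le1+x^2e^x$ for $x\ge0$, we obtain

$$\mathbb E_Q\,e^{\pm\lambda f'(Y_i)}\le1+\frac{\lambda^2I}{\sigma^2}e^{1/\rho}=1+\frac{e^{1/\rho}}\rho\le e^{2/\rho}.$$

The sum $\xi=\sum_iv_if'(Y_i)$ has at most $2k$ nonzero terms, so $\mathbb E_Q\,e^{\lambda\xi}\le e^{\eta\Lambda}$. Since $x_+\le e^{\lambda x}/(e\lambda)$ and $\lambda\ge4/\epsilon$,

$$\mathbb E_Q\big(\xi-(1-\eta)\epsilon\big)_+\le\frac{e^{-(1+\eta)\Lambda}}{e\lambda}\le\frac\delta{4e}\,e^{-\eta\Lambda}. \tag{2.2}$$

We make the noise bounded in two ways.

**Independent bins.** Let $u_1=2\Lambda+\rho$, and let $J$ be a set of $2k$ coordinates containing the support of $v$. By (2.2) and Lemma 4.1, $Y_J$ is $(\epsilon,\delta/4)$-stable. By (2.1) and $e^{-\rho}\le1/\rho$,

$$Q\big[\|Y_J\|_\infty>\phi(u_1)\big]\le\frac{2k}\rho e^{-2\Lambda}\le\frac{e^{-\Lambda}}4 .$$

Lemma 4.2 gives a radius $R\le\phi(u_1)+2/\epsilon$, the same for every $J$. Condition each of the $d$ coordinates on $|Y_i|\le R$. The coordinates in $J$ are then $(\epsilon,\delta)$-stable. The others are independent of them and are not shifted, so the whole vector is stable.

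**Dependent bins.** Let $u_2=\log(d/k)+\rho$ and $T=\phi(u_2)$. As $e^{-u_2}\le1/2$,

$$Q\big[\|Y\|_\infty\le T\big]\ge\exp(-2de^{-u_2})\ge e^{-\eta\Lambda}.$$

Define $Q'$ by reweighting $Q$ with the factor $\exp(-\eta\epsilon(\|y\|_\infty-T)_+)$. Densities exponential in a norm come from Hardt and Talwar (2010), "On the Geometry of Differential Privacy". The normalizing constant is at least $e^{-\eta\Lambda}$, so

$$\frac{dQ'}{dQ}(y)\le\exp\big(\eta\Lambda-\eta\epsilon(\|y\|_\infty-T)_+\big). \tag{2.3}$$

Since $\|v\|_\infty\le1$, the derivative along $v$ of the negative log-density of $Q'$ is at most $\xi+\eta\epsilon$. By (2.2), (2.3) and Lemma 4.1, $Q'$ is $(\epsilon,\delta/4)$-stable. Also, by (2.3),

$$Q'\Big[\|Y\|_\infty>T+\frac{3\Lambda}{\eta\epsilon}\Big]\le e^{(\eta-3)\Lambda}\le\frac{e^{-\Lambda}}4 .$$

Lemma 4.2 now gives a symmetric $(\epsilon,\delta)$-stable law with $R\le\phi(u_2)+(3\Lambda/\eta+2)/\epsilon$.

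Use the construction that corresponds to $u=\min\{u_1,u_2\}$. Then $\rho u\le8\Gamma/\eta+\rho^2$, so

$$\log(1+\rho u)\le\log(1+\Gamma)+\log(8/\eta)+2\sqrt\rho .$$

Finally, $\lambda/(1-\eta)\le(1+5\eta)\Lambda/\epsilon$, and both $\sigma$ and $\lambda\sqrt\rho$ are $O_\eta(\sqrt{k\Lambda}/\epsilon)$. Hence $\epsilon R\le(1+5\eta)\Lambda\log(1+\Gamma)+C_\eta B$, which is the upper bound.

### 2.2 a necessary number of fake reports

As before, take $Z$ exchangeable, with $\mu=\mathbb EZ_1<\infty$. Iterating (1.1) gives, for every integer $t\ge1$,

$$\Pr[Z+tv\in S]\le e^{\epsilon t}\big(\Pr[Z\in S]+e^{-\Lambda}\big), \tag{2.4}$$

because $\delta/(e^\epsilon-1)\le e^{-\Lambda}$.

**The logarithmic term.** Let $Z_{(1)}\le\dots\le Z_{(d)}$ be the sorted counts. We show that they have a large expected gap at each of many scales. Put

$$u_l=(1-\eta)^l\min\{\log(d/k),\eta^2\Lambda\},\qquad r_l=\lceil de^{-u_l}\rceil,\qquad\kappa=\tfrac12\min\{k,\eta^2\Lambda\}.$$

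Let $L\ge0$ be the first index with $u_L<\Lambda/\kappa$. Fix $l<L$, and let $j=\lceil\Lambda/u_l\rceil$ and $G=Z_{(r_{l+1})}-Z_{(r_l)}$. Then

$$1\le j\le\min\{k,\eta^2\Lambda\},\qquad k\le de^{-u_l},\qquad\Lambda\le ju_l\le(1+\eta^2)\Lambda .$$

Take disjoint sets $A,A'$ of size $j$, and let $v=\mathbf 1_{A'}-\mathbf 1_A$. Rank the bins in increasing order of $Z$, breaking ties at random. The ranks of $A$ form a uniform $j$-subset of $[d]$, independent of the sorted counts. Consider the set

$$S=\Big\{y:\ \#\{i:y_i\le\max_{a\in A}y_a\}\le r_l+j-1\Big\}.$$

If $Z\in S$, all ranks of $A$ are at most $r_l+j-1\le2de^{-u_l}$. So $\Pr[Z\in S]\le(2e^{-u_l})^j\le2^je^{-\Lambda}$.

Now suppose that $G<t$ and that all ranks of $A$ are at most $r_{l+1}$. In $Z+tv$, every bin of $A$ is strictly below $Z_{(r_l)}$. No other bin has decreased, so at most $r_l-1$ others are strictly below $Z_{(r_l)}$. Thus $Z+tv\in S$, and

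$$\Pr[Z+tv\in S]\ge\Pr[G<t]\,\frac{\binom{r_{l+1}}j}{\binom dj}\ge\Pr[G<t]\Big(\frac{r_{l+1}}{ed}\Big)^j\ge\Pr[G<t]\,e^{-j-(1-\eta+\eta^2)\Lambda}.$$

Insert both estimates in (2.4), and use $(2^j+1)e^j\le e^{3j}\le e^{3\eta^2\Lambda}$. With $\alpha=(\eta-4\eta^2)\Lambda$, this gives $\Pr[G<t]\le e^{\epsilon t-\alpha}$. Therefore

$$\mathbb EG\ge\sum_{t=1}^{\lfloor\alpha/\epsilon\rfloor}\big(1-e^{\epsilon t-\alpha}\big)\ge\frac{\alpha-3}\epsilon\ge\frac{(1-7\eta)\eta\Lambda}\epsilon ,$$

where the last step uses $\eta^2\Lambda\ge j\ge1$.

If $L\ge1$, then $u_L\ge2(1-\eta)/\eta^2\ge1/\eta$, so $r_L-1\le\eta d$. It follows that $|Z|\ge(1-\eta)d\,Z_{(r_L)}$. Adding the $L$ gaps gives

$$\epsilon\mu\ge(1-\eta)(1-7\eta)\,L\eta\,\Lambda,$$

which also holds when $L=0$. From $u_L<\Lambda/\kappa$ we get $L\eta\ge(1-\eta)\log(\kappa u_0/\Lambda)$. Moreover,

$$\frac{\kappa u_0}\Lambda\ge\frac{\eta^4\,\Gamma}{2(1+k/\Lambda)},\qquad\log(1+k/\Lambda)\le\sqrt{k/\Lambda}.$$

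So $\epsilon\mu\ge(1-9\eta)\Lambda\log\Gamma-O_\eta(B)$. Since $\mu\ge0$ and $\log(1+\Gamma)\le\log2+(\log\Gamma)_+$, the first lower bound follows.

**The term $B$.** Let $t=\lfloor\Lambda/(4\epsilon)\rfloor\ge\Lambda/(8\epsilon)$. Apply (2.4) with $v=e_2-e_1$ and $S=\{y:y_1<0\}$. It gives $\Pr[Z_1<t]\le e^{-3\Lambda/4}<1/2$. Hence $\mu\ge t/2\ge\Lambda/(16\epsilon)$.

For the square root we combine a correlation test with group privacy, following Steinke and Ullman. Let $K=4\mu+t\le6\mu$ and $h(w)=\min\{w,K\}$. For independent uniform signs $\theta_1,\dots,\theta_k$ put

$$v=\sum_{i\le k}\theta_i(e_i-e_{k+i}),\qquad S=\Big\{y:\sum_{i\le k}\theta_ih(y_i)\ge\frac{kt}2\Big\}.$$

By Hoeffding's inequality over the signs, $\Pr[Z\in S]\le e^{-kt^2/(8K^2)}$. After the shift, the statistic is

$$\sum_{i\le k}\theta_ih(Z_i+t\theta_i)=\sum_{i\le k}\theta_i\frac{h(Z_i+t)+h(Z_i-t)}2+\sum_{i\le k}\frac{h(Z_i+t)-h(Z_i-t)}2 .$$

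By Markov's inequality, with probability at least $1/2$ at least half of $Z_1,\dots,Z_k$ are at most $4\mu$. The second sum is then at least $kt/2$. Given $Z$, the first sum is nonnegative with probability at least $1/2$. Averaging (2.4) over the signs gives

$$\tfrac14\le e^{\Lambda/4}\big(e^{-kt^2/(8K^2)}+e^{-\Lambda}\big).$$

Since $2e^{-3\Lambda/4}<1/4$, this forces $kt^2/(8K^2)\le\Lambda$. Hence $\mu\ge\sqrt{k\Lambda}/(136\epsilon)$. The two bounds on $\mu$ give $B\le152\,\epsilon\mu$, which completes the proof of Theorem 2.1. □

## 3 Appendix: Emptying a single bin

When one bin is emptied, its reports can be spread over the other bins in many ways. Counting these ways produces the function $g$ in both bounds of Theorem 1.1. Lattice point counts of a related kind are used for the distortion of pure DP histograms by Padakandla, Kumar and Szpankowski, "The Trade-off between Privacy and Fidelity via Ehrhart Theory".

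**Lemma 3.1.** *Let $c\in\mathbb N$, $\gamma=\epsilon c$, $s\ge1$ and $m\ge dc+\lfloor ds/\epsilon\rfloor$. Let $Z$ have the law $P$ in (1.4). Then $P(z)\le e^\epsilon P(z+e_j-e_i)$ whenever $z_i\ge1$, and*

$$\Pr[Z_i=0]\le\epsilon\,e^{-\gamma+g(\gamma,s)}.$$

*In particular, $Z$ is $(\epsilon,\delta)$-stable under every $e_j-e_i$ if $\gamma-g(\gamma,s)\ge\Lambda$.*

*Proof.* Lowering $z_i$ by one raises the shortfall by at most one, and raising $z_j$ cannot raise it. This proves the first claim, and hence (1.1) with $\Pr[Z_i=0]$ in place of $\delta$.

By symmetry take $i=1$. Let $X=m-dc$. For an integer $y\ge0$, let $W(y)$ be the sum of the weights $\exp(-\epsilon\sum_{j\ge2}(c-z_j)_+)$ over all $(z_2,\dots,z_d)\in\mathbb N^{d-1}$ with total $(d-1)c+y$.

Group these vectors by the set of coordinates below $c$ and the values of those coordinates. Consider a group with shortfall $D$ and $N$ remaining coordinates. It is empty if $N=0$. Otherwise it contributes $e^{-\epsilon D}\binom{y+D+N-1}{N-1}$. Passing from $y$ to $y+1$ multiplies this contribution by

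$$1+\frac{N-1}{y+D+1}\le1+\frac{d-2}{y+1}.$$

So $\omega(y)=W(y)/\binom{y+d-2}{d-2}$ is nonincreasing.

The event $z_1=0$ has weight

$$e^{-\gamma}W(X+c)\le e^{-\gamma}\omega(X)\binom{X+c+d-2}{d-2}.$$

The event $c\le z_1\le c+X$ has weight

$$\sum_{y=0}^XW(y)\ge\omega(X)\binom{X+d-1}{d-1}.$$

Dividing the first by the second,

$$\Pr[Z_1=0]\le\frac{d-1}{X+d-1}\,e^{-\gamma}\prod_{l=1}^{d-2}\Big(1+\frac c{X+l}\Big).$$

As $X+1\ge ds/\epsilon$, the first factor is at most $\epsilon$ and the product is at most $e^{g(\gamma,s)}$. □

**Lemma 3.2.** *Let $\epsilon\le1$, and let $Z$ have any exchangeable law $P$ on $\{z\in\mathbb N^d:|z|=m\}$. For an integer $0\le c\le m/d$ put $\gamma=\epsilon c$ and $s=1+\epsilon m/d-\gamma$. Then, with $\delta(P)$ as in (1.6),*

$$\Pr\big[Z_1=\min_jZ_j=c\big]\le(d-1)\,\delta(P)\,e^{\gamma-g(\gamma,s)}.$$

*Proof.* Let $X=m-dc$. For $0\le u\le c+1$ define

$$C_u=\{z\in\mathbb Z^d:\ |z|=m,\ z_1=c-u,\ z_j\ge c\text{ for all }j\ge2\},\qquad p_u=P(C_u).$$

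We must bound $p_0$, and we know that $p_{c+1}=0$. On $C_u$ we have $\sum_{j\ge2}(z_j-c)=X+u$.

For $j\ge2$ let $b_j(y)=(P(y+e_1-e_j)-e^\epsilon P(y))_+$. By exchangeability, $\sum_yb_j(y)=\delta(P)$. For $y\in C_{u+1}$, average the inequalities

$$P(y+e_1-e_j)\le e^\epsilon P(y)+b_j(y)$$

over $j\ge2$ with the weights $(y_j-c)/(X+u+1)$, which sum to one. Then sum over $y\in C_{u+1}$.

Only points of $C_u$ appear on the left with positive weight. Each $z\in C_u$ appears once for each $j$, with weight $(z_j-c+1)/(X+u+1)$. Its total weight is therefore

$$q_u=\frac{X+u+d-1}{X+u+1},$$

which does not depend on $z$. We obtain

$$q_up_u\le e^\epsilon p_{u+1}+\beta_u,\qquad\beta_u=\sum_{y\in C_{u+1}}\sum_{j\ge2}b_j(y).$$

The sets $C_u$ are disjoint, so $\sum_u\beta_u\le(d-1)\delta(P)$. Unrolling the recursion gives

$$p_0\le\sum_{u=0}^cK_u\beta_u,\qquad K_u=\frac{e^{\epsilon u}}{q_0\cdots q_u}.$$

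The sequence $q_u$ is nonincreasing. So $K_u$ is log-convex and is largest at $u=0$ or $u=c$. At the first end, $K_0\le1\le e^{\gamma-g(\gamma,s)}$. At the other end, since $X+d\le ds/\epsilon$,

$$q_0\cdots q_c=\prod_{l=1}^{d-2}\Big(1+\frac{c+1}{X+l}\Big)\ge\Big(1+\frac c{X+d}\Big)^{d-2}\ge e^{g(\gamma,s)}.$$

Thus $K_c\le e^{\gamma-g(\gamma,s)}$ as well. □

**Lemma 3.3.** *Let $\Lambda\ge4$.*

1. *$\Psi_d(\Lambda)\le2\sqrt\Lambda$ for all $d$, and $\Psi_d(\Lambda)\ge2\sqrt\Lambda-3$ for $d\ge\Lambda$.*
2. *For fixed $d$, $\Psi_d(\Lambda)=(d-2)\log\Lambda+O_d(1)$.*
3. *As $\Lambda\to\infty$, $\log\min\{d,\Lambda\}=o(\Psi_d(\Lambda))$ uniformly in $d\ge3$.*

*Proof.* For the upper bound in the first claim, take $s=\sqrt\Lambda$. If $d\ge\Lambda$, then $y=\Lambda/(ds)\le1$ and

$$s+g(\Lambda,s)\ge s+\frac{dy}{1+y}-2\ge s+\frac\Lambda{s+1}-2\ge2\sqrt\Lambda-3 .$$

For the second claim, $s=1$ gives the upper bound. The lower bound follows from $g(\Lambda,s)\ge(d-2)\log(\Lambda/(ds))$, since $s-(d-2)\log(ds)$ is bounded below.

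For the third, fix $d_0\ge3$. The ratio $\log\min\{d,\Lambda\}/\Psi_d(\Lambda)$ tends to zero for $3\le d\le d_0$, by the second claim. As $\Psi_d$ is nondecreasing in $d$, the ratio is at most $1/(d_0-2)+o(1)$ for all $d>d_0$. Now let $d_0\to\infty$. □

## 4 Appendix: Shifts of a density: properties

These two elementary facts were used in Section 2.1.

**Lemma 4.1.** *Let $Y$ have density $p=e^{-V}$ on a Euclidean space, with $V$ locally Lipschitz. Then $Y$ is $(\epsilon,\delta')$-stable under $v$, where $\delta'=e^\epsilon\,\mathbb E(\partial_vV(Y)-\epsilon)_+$.*

*Proof.* The function $t\mapsto e^{-\epsilon t}p(y-tv)$ is absolutely continuous on $[0,1]$. Its derivative is $e^{-\epsilon t}p(y-tv)(\partial_vV(y-tv)-\epsilon)$ almost everywhere. Hence

$$e^{-\epsilon}p(y-v)-p(y)\le\int_0^1p(y-tv)\big(\partial_vV(y-tv)-\epsilon\big)_+\,dt .$$

Integrate the left side over $S$ and the right side over the whole space. □

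**Lemma 4.2.** *Let $\epsilon\le1$ and $\Pr[\|Y\|_\infty>R_0]\le e^{-\Lambda}/4$. There is $R\le R_0+2/\epsilon$, depending only on $R_0$, $\epsilon$ and the law of $\|Y\|_\infty$, with the following property. If $\|v\|_\infty\le1$ and $Y$ is $(\epsilon,\delta/4)$-stable under $v$, then $Y$ conditioned on $\|Y\|_\infty\le R$ is $(\epsilon,\delta)$-stable under $v$.*

*Proof.* Among $R=R_0+1,\dots,R_0+\lceil1/\epsilon\rceil$, choose one that minimizes $\Pr[R-1<\|Y\|_\infty\le R]$. This probability is at most $\epsilon e^{-\Lambda}/4=\delta/4$. Let $F=\{y:\|y\|_\infty\le R\}$. If $Y\in F$ and $Y+v\notin F$, then $\|Y\|_\infty>R-1$. So

$$\Pr[Y+v\in S,\ Y\in F]\le\Pr[Y+v\in S\cap F]+\frac\delta4\le e^\epsilon\Pr[Y\in S\cap F]+\frac\delta2 .$$

Divide by $\Pr[Y\in F]\ge1/2$. □
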